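# Consistency of IP-SUR designs for multi-output surrogate models in Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When the direct model of an inverse problem is replaced by a Gaussian process, the training points can be selected one at a time. The IP-SUR strategy of Lartaud, Humbert and Garnier selects them to reduce the posterior average of the determinant of the predictive covariance, and this average is known to tend to zero. With several outputs, however, a determinant vanishes as soon as a single direction is known. The guarantee therefore does not say that the inverse problem is solved.

This paper determines what the criterion learns. For an arbitrary continuous prior, the number of output directions guaranteed at each input is exactly one when the runs are exact, and exactly two when the model has a nugget. For a linear model of coregionalization with stationary latent kernels and a nugget, all outputs are learned and the surrogate posterior converges to the true one. This holds in all input and output dimensions, with no smoothness or spectral assumption. It also holds for exact runs when the latent kernels have finite smoothness in a weak sense. We obtain explicit rates from the masses that the spectral measures give to unit cubes. On all but an arbitrarily small part of the domain, every linear combination of the outputs is learned at the best rate available to any design, up to logarithmic factors.

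## 1 Introduction

Sampling the posterior of an inverse problem takes many more evaluations of the direct model than a large computer code can deliver. A Gaussian process (GP) trained on a few runs is a common substitute, and its prediction error controls the error on the posterior (Stuart and Teckentrup, 2018). The runs are often chosen to reduce an integrated variance (Sacks et al., 1989), weighted toward a region of interest (Picheny et al., 2010). For a code with correlated outputs, Lartaud et al. (2024) integrate the determinant of the predictive covariance against the current posterior. They prove that this integral tends to zero under the associated Stepwise Uncertainty Reduction (SUR) strategy, called IP-SUR.

The convergence theory of SUR strategies is due to Bect et al. (2019). Stange and Ginsbourger (2023) extended it to vector-valued processes and applied it to excursion sets. Known rates mostly concern one output. They include the maximum-variance rule for Matérn kernels (Vazquez and Bect, 2011), total-variance rules under a submodularity assumption (Hübotter et al., 2024), and a posterior-weighted rule for a surrogate of the log-posterior (Li, 2026). For several outputs, Li et al. (2022) bound the predictive uncertainty along the queries of an entropy rule. Learning curves are usually expressed through Mercer eigenvalues (Le Gratiet and Garnier, 2012). Bounds over all designs are usually derived from a prescribed smoothness or spectral decay (Ritter, 2000; Janz et al., 2026).

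In this paper, we ask how many outputs a single integrated determinant can control. One case is easy. If the latent kernels have the no-empty-ball property of Vazquez and Bect (2010), as Matérn kernels do, a vanishing determinant forces a dense design. This property fails for the RBF kernel, for periodic and additive kernels, and for kernels that ignore an input. We give two answers that do not need it. The first is a sharp count for arbitrary priors (Theorem 3.2). The second, which is the main result, establishes consistency and rates for stationary coregionalization models (Theorems 3.6 and 3.7). It rests on a lower bound valid for every stationary kernel and every design, which IP-SUR nearly attains.

Section 2 introduces the model and the strategy. Section 3 states the results, and Section 4 applies them to usual kernels. The proofs are collected in the appendix.

## 2 Bayesian inverse problems with surrogate models

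### 2.1 Problem statement

Let $\mathcal X\subset\mathbb R^p$ be a nonempty compact set equal to the closure of its interior, and let $f:\mathcal X\to\mathbb R^d$ be the direct model. The prior density $\pi$ of the unknown input is bounded above and away from zero. The data are summarized by their mean $\bar y$, which is fixed throughout and has an invertible noise covariance $\boldsymbol\Sigma$. The target is the density

$$p_f(u)\propto\pi(u)\,\mathcal N(\bar y;f(u),\boldsymbol\Sigma).$$

We write $|\mathbf C|$ for a determinant, $\preceq$ for the Loewner order and $\operatorname{vol}$ for Lebesgue measure.

### 2.2 Gaussian process surrogates

We model $f$ as a centered GP with continuous paths and fixed hyperparameters. Its covariance $\mathbf C_0(u)$ is invertible at every $u$. A run returns $z_n=f(x_n)+\varepsilon_n$, where the errors $\varepsilon_n\sim\mathcal N(0,\boldsymbol\Gamma)$ are independent of each other and of $f$. We consider two cases: **exact runs**, where $\boldsymbol\Gamma=0$, and a **nugget**, where $\boldsymbol\Gamma$ is invertible.

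In a sequential design, $x_{n+1}$ is measurable with respect to $\mathcal F_n=\sigma(x_1,z_1,\dots,x_n,z_n)$. Let $m_n(u)$ and $\mathbf C_n(u,x)$ be the kriging mean and covariance of $f$, and let $\mathbf C_n(u)=\mathbf C_n(u,u)$. The nugget is not included in $\mathbf C_n$.

**Theorem 2.1** (Stange and Ginsbourger, 2023, Propositions 3.1 and 3.2). *For every sequential design, the law of $f$ given $\mathcal F_n$ is Gaussian with moments $m_n,\mathbf C_n$. Almost surely these converge uniformly to continuous functions $m_\infty,\mathbf C_\infty$, and the law of $f$ given $\mathcal F_\infty$ is Gaussian with those moments.*

The surrogate posterior is

$$p_n(u)\propto\pi(u)\,\mathcal N\big(\bar y;m_n(u),\mathbf C_n(u)+\boldsymbol\Sigma\big).$$

We call a design **consistent** if $p_n\to p_f$ uniformly, almost surely. This requires every output to be learned.

**Proposition 2.2.** *Almost surely, $p_n$ converges uniformly to a density $p_\infty$, and $p_\infty=p_f$ if and only if $\mathbf C_\infty\equiv0$.*

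*Proof.* See Appendix A.1. ∎

### 2.3 The IP-SUR strategy

Let $\mathbf C_{n+1}(u\mid x)$ be the covariance after one more run at $x$. It is instructive to raise the determinant to a power $\alpha>0$, so we set

$$\Delta_n(x)=\int_{\mathcal X}\big(|\mathbf C_n(u)|^\alpha-|\mathbf C_{n+1}(u\mid x)|^\alpha\big)\,p_n(u)\,du .$$

**Definition 2.3.** A sequential design is an *IP-SUR design with exponent $\alpha$* if, for some $\kappa\in(0,1]$ and some initial size $n_0$,

$$\Delta_n(x_{n+1})\ge\kappa\sup_{x\in\mathcal X}\Delta_n(x)\qquad(n\ge n_0).$$

The strategy of Lartaud et al. (2024) is the case $\alpha=\kappa=1$, by their Proposition 3.1. Their convergence theorem, stated for exact runs, gives $\int|\mathbf C_n|\,p_n\to0$. Allowing $\kappa<1$ accounts for inexact optimization.

Let $G_n(x)$ be the integral defining $\Delta_n(x)$ with $p_n$ replaced by $1$, and put

$$\Phi_n=\int_{\mathcal X}|\mathbf C_n(u)|^\alpha du,\qquad \lambda_n=\sup_xG_n(x).$$

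By Theorem 2.1, all the $p_n$ lie almost surely between two positive constants. Hence an IP-SUR design satisfies, for some random $\kappa'>0$,

$$\Phi_n-\Phi_{n+1}=G_n(x_{n+1})\ge\kappa'\lambda_n\quad(n\ge n_0),\qquad\text{so that}\quad\sum_n\lambda_n<\infty. \tag{1}$$

The covariances depend only on the design points. We may therefore study them for a fixed sequence satisfying (1). The positive constants $c,C$ may change from line to line and may depend on the realization.

## 3 Consistency of the IP-SUR design

### 3.1 An introductory example

Take exact runs on $[-1,1]$, with the single initial point $x_1=0$. Let

$$f_1(u)=Z_1+W_1(\max(u,0)),\qquad f_j(u)=Z_j+W_j(u)\quad(2\le j\le d),$$

with independent standard normal variables $Z_j$ and two-sided Brownian motions $W_j$.

After the first run, the two halves of the interval are conditionally independent, and the determinant is zero on the left half. Thus $\Delta_n(x)=0$ for $x\le0$, whereas $\sup\Delta_n>0$. The left half is never visited, and there $\mathbf C_\infty(u)=|u|\operatorname{diag}(0,1,\dots,1)$. One known output hides all the others.

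Two features of this example are special: one output is known perfectly, and the two halves have different priors. We remove them in turn.

### 3.2 Arbitrary covariance functions

**Lemma 3.1.** *Let $\alpha'=\min(\alpha,1)$.*

*(i) Let $\rho$ be the correlation, after $n$ runs, between $v^Tf(u)$ and $v^Tz$, where $z$ is the output of a new run at $x$. Then*

$$|\mathbf C_n(u)|^\alpha-|\mathbf C_{n+1}(u\mid x)|^\alpha\ge\alpha'\rho^2|\mathbf C_n(u)|^\alpha .$$

*(ii) If $\mathbf C_\infty(x_*)\neq0$, then $x_*$ has a neighborhood $U$ in $\mathcal X$ such that $\lambda_n\ge c\int_U|\mathbf C_n|^\alpha$ for all large $n$.*

*Proof.* See Appendix A.2. ∎

With a nugget, no variance decreases faster than $1/n$. Since the harmonic series diverges, (1) shows that one well-known output can no longer hide a region. Define

$$r=1\ \text{ for exact runs},\qquad r=\lfloor1/\alpha\rfloor+1\ \text{ with a nugget}.$$

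**Theorem 3.2.**

*(i) For every prior and every IP-SUR design, almost surely $\operatorname{rank}\mathbf C_\infty(u)\le\max(d-r,0)$ for all $u$.*

*(ii) If $d>r$, there are a model on $[-1,1]$ with independent outputs and an initial design such that every IP-SUR design almost surely has $\operatorname{rank}\mathbf C_\infty=d-r$ on $(-1,0)$.*

*In particular, with a nugget, IP-SUR is consistent for every model if and only if $\alpha(d-1)\le1$.*

*Proof.* See Appendices A.2 and A.3. The last assertion follows from Proposition 2.2. ∎

With a nugget, the original criterion is thus always consistent for two outputs, but not for three. Replacing $|\mathbf C_n|$ by $|\mathbf C_n|^{1/(d-1)}$ restores the guarantee, and no larger power does.

### 3.3 Stationary coregionalization models

We now assume a linear model of coregionalization (LMC),

$$f=\sum_{j=1}^qa_jg_j .$$

The nonzero vectors $a_j$ span $\mathbb R^d$. The $g_j$ are independent stationary GPs on $\mathbb R^p$ with unit variance and spectral measures $S_j$. These measures may be singular, and $q$ may exceed $d$.

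Partition the frequency space into the cubes $k+[0,1)^p$, $k\in\mathbb Z^p$. Let $s_{j,1}\ge s_{j,2}\ge\cdots$ be their masses under $S_j$. For $t\ge1$, set

$$\psi_j(t)=\sum_{k>t}s_{j,k}\ \text{ for exact runs},\qquad\psi_j(t)=\sum_k\min(s_{j,k},1/t)\ \text{ with a nugget},$$

and

$$\boldsymbol\Psi(t)=\sum_j\psi_j(t)\,a_ja_j^T,\qquad\psi(t)=\operatorname{tr}\boldsymbol\Psi(t).$$

These functions decrease to zero. We use the condition

$$\boldsymbol\Psi(t)\succeq c\,t^{-K}\mathbf I\quad\text{for some }K\text{ and all }t\ge1. \tag{P}$$

With a nugget, $t\psi_j(t)$ is nondecreasing and $\psi_j(1)=1$, so **(P) always holds**. For exact runs, (P) expresses finite smoothness. It does not require a spectral density.

#### 3.3.1 Bounds on the metric

The first bound says that no design can do much better than $\boldsymbol\Psi$ on a set of fixed volume.

**Proposition 3.3.** *There is a constant $b\ge\operatorname{vol}\mathcal X$ with the following property. For any $n\ge1$ design points and any $0<\epsilon\le\operatorname{vol}\mathcal X$,*

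$$\mathbf C_n(u)\succeq\tfrac14\boldsymbol\Psi(bn/\epsilon)$$

*outside a set of volume at most $\epsilon$.*

*Proof.* See Appendix A.4. ∎

Conversely, variance in excess of this level can be reduced efficiently. For a unit vector $e$, write $\psi^e(t)=\max\{\psi_j(t):e^Ta_j\ne0\}$.

**Lemma 3.4.** *Under (P), there are constants $A,C,t_0$ such that, for all design points, all unit vectors $e$ and all $t\ge t_0$,*

$$\int_{\{u\,:\,e^T\mathbf C_n(u)e>A\psi^e(t)\}}|\mathbf C_n(u)|^\alpha du\le C\,t(\log t)^p\,\lambda_n .$$

**Proposition 3.5.** *Under (P), every IP-SUR design almost surely satisfies, for large $n$,*

$$\Phi_n\le C\,|\boldsymbol\Psi(t_n)|^\alpha,\qquad t_n=n/(\log n)^{p+2}.$$

*Proof.* Both statements are proved in Appendix A.5. ∎

#### 3.3.2 Convergence of the surrogate posterior

By Lemma 3.1, a region can remain unlearned only if its share of $\Phi_n$ becomes very small. Propositions 3.3 and 3.5 together prevent this.

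**Theorem 3.6.** *Consider a stationary LMC, either with a nugget or with exact runs and (P). For all $p$, $d$ and $\alpha$, every IP-SUR design satisfies $\mathbf C_n\to0$ uniformly, almost surely, and is consistent.*

*Proof.* See Appendix A.6. ∎

**Theorem 3.7.** *In the setting of Theorem 3.6, the following holds almost surely, with a deterministic exponent $B$.*

*(i) Suppose that $\boldsymbol\Psi(2t)\succeq c\boldsymbol\Psi(t)$ for $t\ge1$, as is automatic with a nugget. For each $\epsilon>0$ and all large $n$,*

$$c_\epsilon\boldsymbol\Psi(n)\preceq\mathbf C_n(u)\preceq C_\epsilon(\log n)^B\,\boldsymbol\Psi(n)$$

*outside a set of volume at most $\epsilon$, which may depend on $n$.*

*(ii) With a nugget, let $s=(1+\alpha)/(1+\alpha(d-1))$. Then for large $n$,*

$$c\,\psi(n)^s\le\int_{\mathcal X}(\operatorname{tr}\mathbf C_n)^s\le C(\log n)^B\psi(n)^s,$$

$$\|p_n-p_f\|_{L^1}\le C(\log n)^B\,\psi(n)^{\min(1/2,\,s)}.$$

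*The lower bounds in (i) and (ii) hold for every design.*

*Proof.* See Appendix A.7. ∎

Part (i) is a matrix inequality, so it covers all linear combinations of the outputs at once. For the original criterion, $s=2/d$. If $d\le4$, the posterior error is therefore at most of order $\psi(n)^{1/2}$ up to logarithms. No design achieves a smaller order than $\psi(n)^{1/2}$ for the integrated predictive standard deviation.

*Remark.* The positive results also apply to a deterministic code whose nugget is only a regularization, provided $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of the prior. Indeed, Cauchy–Schwarz gives $\|f(u)-m_n(u)\|^2\le\|f\|_{\mathcal H}^2\operatorname{tr}\mathbf C_n(u)$. This bounds the means, which yields (1), and it replaces the probabilistic bounds on $f-m_n$.

## 4 Application

### 4.1 Usual kernels

A Matérn kernel of smoothness $\nu$ in $p'\le p$ of the inputs has $s_k\asymp k^{-1-2\nu/p'}$. For the RBF kernel, the number of cubes of mass above $1/t$ is of order $(\log t)^{p/2}$. Summation gives the following orders for $\psi_j(t)$.

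| Latent kernel | Exact runs | Nugget |
|---|---|---|
| Matérn-$\nu$ in $p'$ inputs | $t^{-2\nu/p'}$ | $t^{-2\nu/(2\nu+p')}$ |
| Sum of univariate Matérn-$\nu$ kernels, periodic or not | $t^{-2\nu}$ | $t^{-2\nu/(2\nu+1)}$ |
| RBF | smaller than every power | $(\log t)^{p/2}/t$ |

The test cases of Lartaud et al. (2024) use an LMC with two or three outputs. Their neutronic case has $p=4$ and $d=3$. As an illustration, give it a nugget, two RBF latent processes and one Matérn-$5/2$ latent process. Up to logarithms, the posterior error is then $O(n^{-5/18})$. The combinations of outputs that cancel the Matérn process have variance of order $1/n$, up to logarithms and in the sense of Theorem 3.7(i).

### 4.2 Exact runs with very smooth kernels

Condition (P) cannot simply be removed from Theorem 3.6. On $[-1,1]$, take two independent outputs with kernels $1/\cosh(u-x)$ and $e^{-|u-x|}$. By Cauchy's determinant formula, the variance of the first output after exact runs at distinct points is $\prod_l\tanh^2(u-x_l)$.

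Each new point thus multiplies $|\mathbf C_n(u)|$ by at most $\tanh^2(2)$. Every sequence of distinct points satisfies Definition 2.3 with $\kappa=1-\tanh^{2\alpha}(2)$. If the sequence is not dense, the second output is not learned. With any nugget, every IP-SUR design for the same prior is consistent.

## Conclusion

An integrated determinant guarantees one output direction with exact runs and two with a nugget, and these counts are sharp. In a stationary LMC, no region can be learned fast enough in some outputs to hide the others. With a nugget or under (P), IP-SUR then recovers the posterior for any number of outputs. With a nugget or regular spectral tails, it also nearly attains the best learning curve for each of them.

The results are asymptotic and assume fixed hyperparameters. Their constants deteriorate as the posterior concentrates. We have not treated exact maximization ($\kappa=1$) for stationary models that violate (P), nor stationary models outside the LMC class. We also do not know whether the exponent $2/d$ in the posterior rate is sharp for $d\ge5$.

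## A Additional proofs

### A.1 Proof of Proposition 2.2

By Theorem 2.1, the likelihoods converge uniformly to the positive continuous function $L_\infty=\mathcal N(\bar y;m_\infty,\mathbf C_\infty+\boldsymbol\Sigma)$. This gives $p_\infty$. If $\mathbf C_\infty\equiv0$, then $f=m_\infty$ almost surely, and $p_\infty=p_f$.

Now condition on $\mathcal F_\infty$ and suppose that $\mathbf C_\infty(x)\ne0$ for some $x$. Let $x'$ be the limit of a subsequence of the design. Averaging many outputs far along this subsequence predicts $f(x')$ with arbitrarily small mean squared error. Hence $\mathbf C_\infty(x')=0$, and $L_\infty$ agrees with the true likelihood at $x'$.

If $p_\infty=p_f$, the two likelihoods are proportional, so they agree at $x$ too. This prescribes the value of $(\bar y-f(x))^T\boldsymbol\Sigma^{-1}(\bar y-f(x))$. That quantity is a nonconstant polynomial in standard Gaussian variables, so the event has conditional probability zero. ∎

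### A.2 Proof of Lemma 3.1 and Theorem 3.2(i)

For Lemma 3.1(i), we may assume that $\mathbf C_n(u)$ is invertible. The eigenvalues of $\mathbf C_n(u)^{-1}\mathbf C_{n+1}(u\mid x)$ lie in $[0,1]$. The smallest is at most $1-\rho^2$, because the run multiplies the variance of $v^Tf(u)$ by at most this factor. It remains to use $(1-\rho^2)^\alpha\le1-\alpha'\rho^2$.

For Lemma 3.1(ii), choose $v$ with $v^T\mathbf C_\infty(x_*)v>0$. By uniform convergence, $v^T\mathbf C_n(u,x_*)v\ge c$ for $u$ near $x_*$ and $n$ large. All variances are bounded, so $\rho^2\ge c$ there. Integrating (i) proves the claim.

For the theorem, suppose that $\mathbf C_\infty(x_*)$ has rank $k\ge1$. Since $\mathbf C_n\succeq\mathbf C_\infty$, we may shrink $U$ so that the $k$ largest eigenvalues of $\mathbf C_n(u)$ are at least $c$ on $U$. If $k=d$, then $\lambda_n\ge c$ for large $n$, which contradicts (1). This settles the case of exact runs.

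With a nugget, let $F$ and $Z$ be the stacked vectors of the $f(x_l)$ and the $z_l$, for $l\le n$. We have $\operatorname{Cov}F\preceq Cn\mathbf I$, and therefore $\operatorname{Cov}Z\succeq(1+c/n)\operatorname{Cov}F$. For $Y=v^Tf(u)$ and any vector $w$,

$$\operatorname{Cov}(Y,w^TZ)^2\le\operatorname{Var}Y\,\operatorname{Var}(w^TF)\le(1+c/n)^{-1}\operatorname{Var}Y\,\operatorname{Var}(w^TZ).$$

It follows that $\mathbf C_n(u)\succeq(c/n)\mathbf I$. Lemma 3.1(ii) now gives $\lambda_n\ge c\,n^{-\alpha(d-k)}$. By (1), $\alpha(d-k)>1$, that is, $k\le d-r$. ∎

### A.3 Proof of Theorem 3.2(ii)

Section 3.1 covers exact runs. Take $\boldsymbol\Gamma=\mathbf I$ and any initial design, and note that $\alpha r>1$. Put $\omega=\alpha d+1$ and $\beta=\alpha'/(2\omega)$. Choose $\delta>0$ so small that $\theta=1/(1+\delta+\delta\omega)$ satisfies

$$\theta\alpha r>1,\qquad\theta+\beta>1. \tag{2}$$

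In particular, $\theta>1/2$.

**The model.** Let $I_0=[-1,0)$. Divide $[0,1)$ into consecutive intervals $I_1,I_2,\dots$ whose lengths $h_k$ are proportional to $k^{-1-\delta}$. Let $\varphi_k$ be continuous with values in $[0,1]$, positive exactly on the interior of $I_k$, and equal to $1$ on its middle half.

Take independent centered normal variables with $\operatorname{Var}Z=\operatorname{Var}Y_0=1$ and $\operatorname{Var}Y_k=k^{-\delta}$ for $k\ge1$. Define

$$g_A=Z+\sum_{k\ge1}Y_k\varphi_k,\qquad g_B=Z+\sum_{k\ge0}Y_k\varphi_k .$$

The paths are continuous because $Y_k\to0$ almost surely, and the variances lie in $[1,2]$. Let $f$ consist of $r$ copies of $g_A$ and $d-r$ copies of $g_B$, all independent.

Fix $n$ and write $\lambda=\lambda_n$. Below, sums over $k$ start at $1$ for type $A$ and at $0$ for type $B$. Set

$$v_k=\Big(\frac1{\operatorname{Var}Y_k}+\sum_{l\le n}\varphi_k(x_l)^2\Big)^{-1},\qquad b_k=v_k\sum_{l\le n}\varphi_k(x_l),\qquad\ell=1-\sum_kb_k\varphi_k .$$

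Given the data and $Z$, the $Y_k$ are independent, with variances $v_k$ and means of the form $\mathrm{const}-b_kZ$. The posterior variance $\zeta$ of $Z$ and the posterior covariance $c_n$ of the output are therefore given by

$$\frac1\zeta=1+\sum_{l\le n}\ell(x_l)^2+\sum_k\frac{b_k^2}{\operatorname{Var}Y_k},\qquad c_n(u,x)=\zeta\ell(u)\ell(x)+\sum_kv_k\varphi_k(u)\varphi_k(x). \tag{3}$$

Write $\sigma^2(u)=c_n(u,u)$. For both types, $\zeta\sum_k b_k^2\le1$. Also $\zeta_A\le\zeta_B$, since type $A$ amounts to knowing $Y_0$.

**Step 1: the constant $Z$ is learned quickly.** For $k\ge1$, let $\eta_k=v_k+\zeta_A(1-b_k)^2$. On the middle half of $I_k$ the process is constant, and $\eta_k=\sigma_A^2\le\sigma_B^2$. Lemma 3.1(i) for a run there, with $\rho^2=\eta_k/(1+\eta_k)$, gives

$$\lambda\ge c\,h_k\eta_k^{\omega}. \tag{4}$$

If $I_k$ contains no design point, then $\eta_k\ge k^{-\delta}$, and so $\lambda\ge ck^{-1/\theta}$. Thus $\lambda>0$, and every $I_k$ with $1\le k<c\lambda^{-\theta}$ contains a design point.

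Each such interval contributes at least $1/2$ to $1/\zeta_B$ in (3), because $(1-b\varphi)^2+b^2\ge1/2$ for $\varphi\in[0,1]$. Hence

$$\zeta_A\le\zeta_B\le C\lambda^\theta. \tag{5}$$

**Step 2: a run in $I_0$ gains little.** By (1), $\lambda_n\to0$, so we may assume $\lambda\le1$. For either type, put $\tau=\zeta\ell^2/\sigma^2\in[0,1]$. We claim that

$$\int_0^1|\mathbf C_n|^\alpha\,\tau\le C\lambda^\beta. \tag{6}$$

Let $M=\lambda^{-1/(2\omega)}$. On $I_k$ we have $\sigma_A^2\le\eta_k+\zeta_A$. Moreover $|\mathbf C_n|^\alpha\le C\sigma_A^2$, since $\alpha r>1$. By (4), $h_k\eta_k\le(h_k\eta_k^\omega)^{1/\omega}\le C\lambda^{1/\omega}$. The intervals with $1\le k\le M$ thus contribute at most $C(M\lambda^{1/\omega}+\lambda^\theta)\le C\lambda^\beta$.

On the other intervals, use $|\mathbf C_n|^\alpha\tau\le C(\sigma^2\tau)^{\alpha'}=C(\zeta\ell^2)^{\alpha'}$. We have

$$\sum_{k>M}\int_{I_k}\zeta\ell^2\le2\zeta+2\Big(\max_{k>M}h_k\Big)\zeta\sum_kb_k^2\le C(\lambda^\theta+1/M).$$

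Jensen's inequality bounds their contribution by $C\lambda^\beta$ as well. This proves (6).

Now let $x\in I_0$. The part of $G_n(x)$ coming from $u\in I_0$ is at most $C\zeta_A^{\alpha r}$. For $u\in[0,1]$, the run multiplies the variance of output $j$ by $1-\rho_j^2$. By (3), $\rho_j^2\le\zeta\ell(x)^2\tau(u)$, with the quantities of the corresponding type. We also have $1-\prod_j(1-\rho_j^2)^\alpha\le\max(\alpha,1)\sum_j\rho_j^2$. Combining (5), (6) and (2), we obtain, uniformly in $x\in I_0$,

$$G_n(x)\le C\lambda_n^{\theta\alpha r}+C\lambda_n^{\theta+\beta}\big(1+b_0^2\varphi_0(x)^2\big)=o(\lambda_n)\big(1+b_0^2\varphi_0(x)^2\big). \tag{7}$$

**Step 3: $I_0$ is visited finitely often.** For large $n$, (1) and (7) show that $x_{n+1}\in I_0$ requires $b_0\varphi\ge1$, where $\varphi=\varphi_0(x_{n+1})$. Such a run replaces $b_0$ by

$$\frac{b_0/v_0+\varphi}{1/v_0+\varphi^2}\le b_0 .$$

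Other runs leave $b_0$ unchanged, so $b_0$ stays bounded. Then (1) and (7) exclude $x_{n+1}\in I_0$ for all large $n$.

Consequently $v_0$ is eventually a positive constant, while $\zeta_A,\zeta_B\to0$. By (3), the limiting variance on $I_0$ is $0$ for type $A$ and $v_0\varphi_0^2$ for type $B$. The rank on $(-1,0)$ is $d-r$. ∎

### A.4 Proof of Proposition 3.3

The proof counts frequencies, in the spirit of Landau (1967). Write $\hat h(\xi)=\int h(u)e^{\mathrm i\xi\cdot u}du$. For $h\in L^2$ supported in a fixed ball containing $\mathcal X$ and $\mathcal X-\mathcal X$, we have the Plancherel–Pólya inequality

$$\sum_Q\sup_Q|\hat h|^2\le C_*\|h\|_2^2, \tag{8}$$

where $Q$ runs over the unit cubes. To see this, bound each supremum by the Sobolev embedding of $H^p(Q)$, sum over $Q$, and apply Plancherel's identity to the derivatives of $\hat h$.

**Reduction to one latent process.** With a nugget, choose $\gamma>0$ such that $\gamma\sum_ja_ja_j^T\preceq\boldsymbol\Gamma$. For exact runs, put $\gamma=0$. Suppose that each $g_j(x_l)$ is observed separately, with independent noise of variance $\gamma$. The actual outputs can be simulated by mixing these observations and adding independent noise. Hence

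$$\mathbf C_n(u)\succeq\sum_j\sigma_j^2(u)\,a_ja_j^T, \tag{9}$$

where $\sigma_j^2$ is the scalar kriging variance. Drop the index $j$. In terms of the kriging weights $w_l(u)$,

$$\sigma^2(u)=\int\Big|e^{\mathrm i\xi\cdot u}-\sum_{l\le n}w_l(u)e^{\mathrm i\xi\cdot x_l}\Big|^2S(d\xi)+\gamma\sum_{l\le n}w_l(u)^2. \tag{10}$$

Let $E\subset\mathcal X$ have volume $\mu>0$.

**Exact runs.** Take a real orthonormal basis $(h_k)$ of the span of the $w_l$ in $L^2(E)$, extended by zero. It has at most $n$ elements. The projection of $u\mapsto e^{\mathrm i\xi\cdot u}$ on this span has squared norm $\sum_k|\hat h_k(\xi)|^2$.

By (8), at most $2C_*n/\mu$ cubes contain a frequency at which this sum exceeds $\mu/2$. On all other cubes, the squared distance to the span is at least $\mu/2$. Integrating (10) over $E$ yields

$$\frac1\mu\int_E\sigma^2\ge\frac12\sum_{k>2C_*n/\mu}s_k .$$

**Nugget.** Put $h(v)=\mu^{-1}\sum_l(w_l\mathbf 1_E)(x_l-v)$. Then

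$$\hat h(\xi)=\frac1\mu\int_E\sum_lw_l(u)e^{\mathrm i\xi\cdot(x_l-u)}du,\qquad\|h\|_2^2\le\frac n{\mu^2}\int_E\sum_lw_l^2 .$$

Jensen's inequality in (10) gives

$$\frac1\mu\int_E\sigma^2\ge\int|1-\hat h|^2dS+\frac{\gamma\mu}n\|h\|_2^2 .$$

A cube on which $|\hat h|\le1/2$ contributes at least $S(Q)/4$ to the first term. By (8), every other cube contributes at least $\gamma\mu/(4C_*n)$ to the second. The total is at least $\frac14\sum_k\min(s_k,\gamma\mu/(C_*n))$.

**Conclusion.** In both cases there is $b'\ge\operatorname{vol}\mathcal X$ such that the average of $\sigma_j^2$ over any $E$ is at least $\frac14\psi_j(b'n/\operatorname{vol}E)$. Since $\psi_j$ is nonincreasing, the set $\{\sigma_j^2<\frac14\psi_j(qb'n/\epsilon)\}$ must have volume less than $\epsilon/q$. Take the union over $j$ and apply (9), with $b=qb'$. ∎

### A.5 Proof of Lemma 3.4 and Proposition 3.5

**Finite-rank approximation.** Use the spectral representation $g_j(u)=\int e^{\mathrm i\xi\cdot u}W_j(d\xi)$. For exact runs, keep the $\lfloor t\rfloor$ heaviest cubes. With a nugget, keep the cubes of mass above $1/t$, of which there are at most $t\psi_j(t)$. In both cases the discarded mass is at most $\psi_j(t)$.

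On a kept cube with center $\xi_Q$, write $e^{\mathrm i\xi\cdot u}=e^{\mathrm i\xi_Q\cdot u}e^{\mathrm i(\xi-\xi_Q)\cdot u}$. Replace the second factor by its Taylor polynomial of degree less than $L=\lceil\log t\rceil$. The error is at most $C^L/L!$, whose square is below $t^{-K}$ for large $t$.

The resulting approximation of $g_j(u)$ has mean squared error at most $\psi_j(t)+t^{-K}$. For every $u$, it is a linear combination of the same variables $\int_Q(\xi-\xi_Q)^{\mathbf k}W_j(d\xi)$, with at most $L^p$ multi-indices $\mathbf k$ per cube.

Let $V\subset L^2(\mathbb P)$ be spanned by the real and imaginary parts of these variables, for those $j$ with $e^Ta_j\ne0$. By (P), $\psi^e(t)\ge c\,e^T\boldsymbol\Psi(t)e\ge ct^{-K}$. For a suitable $A$ independent of $e$ and $t$, we thus have

$$\operatorname{dist}(e^Tf(u),V)^2\le\tfrac A2\psi^e(t)\quad\text{for all }u. \tag{11}$$

Moreover $\dim V\le N$, where $N=Ct(\log t)^p$ for exact runs and $N=Ct\psi^e(t)(\log t)^p$ with a nugget.

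**Proof of Lemma 3.4.** We average over candidate points, as in the analysis of randomly pivoted Cholesky (Chen et al., 2022). Let $E$ be the set in the lemma. We may assume $\int_E|\mathbf C_n|^\alpha>0$. Let $\nu$ be the probability measure on $E$ with density proportional to $|\mathbf C_n|^\alpha$.

Let $P$ be the orthogonal projection on the span of the observed outputs. For $u\in E$, let $R_u$ be the residual $(I-P)e^Tf(u)$, normalized to unit length. Let $\Pi$ be the orthogonal projection on $(I-P)V$. By (11) and the definition of $E$, we have $\|\Pi R_u\|^2\ge1/2$.

For the operator $T=\int R_u\otimes R_u\,\nu(du)$, it follows that

$$\iint\langle R_u,R_x\rangle^2\,\nu(du)\,\nu(dx)=\|T\|_{\mathrm{HS}}^2\ge\|\Pi T\Pi\|_{\mathrm{HS}}^2\ge\frac{(\operatorname{tr}\Pi T\Pi)^2}N\ge\frac1{4N}.$$

Some $x\in E$ therefore has $\int\langle R_u,R_x\rangle^2\nu(du)\ge1/(4N)$. For this $x$ and $v=e$, the correlation in Lemma 3.1(i) satisfies

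$$\rho^2=\langle R_u,R_x\rangle^2\,\frac{e^T\mathbf C_n(x)e}{e^T\mathbf C_n(x)e+e^T\boldsymbol\Gamma e}.$$

The fraction equals $1$ for exact runs and is at least $c\psi^e(t)$ with a nugget. In both cases,

$$G_n(x)\ge\frac{c}{t(\log t)^p}\int_E|\mathbf C_n|^\alpha. \qquad ∎$$

**Proof of Proposition 3.5.** Fix $t\ge t_0$ and number the latent processes so that $\psi_1(t)\ge\dots\ge\psi_q(t)$. Let $j_i$ be the first index at which $\operatorname{span}(a_1,\dots,a_{j_i})$ has dimension $i$. Gram–Schmidt applied to $a_{j_1},\dots,a_{j_d}$ gives an orthonormal basis $(e_i)$ with $\psi^{e_i}(t)=\psi_{j_i}(t)$. Only finitely many bases can occur, so

$$|\boldsymbol\Psi(t)|\ge\det(a_{j_1},\dots,a_{j_d})^2\prod_i\psi_{j_i}(t)\ge c\prod_i\psi^{e_i}(t).$$

Apply Lemma 3.4 to each $e_i$. Outside the $d$ resulting sets, Hadamard's inequality gives $|\mathbf C_n|\le\prod_iA\psi^{e_i}(t)$. Hence

$$\Phi_n\le C_1|\boldsymbol\Psi(t)|^\alpha+C_2\,t(\log t)^p\lambda_n .$$

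By (1), each step after $n_0$ multiplies $(\Phi_n-C_1|\boldsymbol\Psi(t)|^\alpha)_+$ by at most $\exp(-c/(t(\log t)^p))$. Thus, for all $t\ge t_0$ and $n\ge n_0$,

$$\Phi_n\le C_1|\boldsymbol\Psi(t)|^\alpha+\Phi_0\exp\Big(-\frac{c(n-n_0)}{t(\log t)^p}\Big).$$

At $t=t_n$, the last term is $O(e^{-c(\log n)^2})$. By (P), it is negligible compared with the first. ∎

### A.6 Proof of Theorem 3.6

Suppose that $\mathbf C_\infty\not\equiv0$, and take $U$ from Lemma 3.1(ii). Proposition 3.3 with $\epsilon=\operatorname{vol}(U)/2$ gives $\lambda_k\ge c|\boldsymbol\Psi(Ck)|^\alpha$ for large $k$. Sum (1) over $n\le k<2n$ and apply Proposition 3.5. For large $n$,

$$n\,|\boldsymbol\Psi(2Cn)|^\alpha\le C'\,|\boldsymbol\Psi(t_n)|^\alpha. \tag{12}$$

The function $R(t)=-\alpha\log|\boldsymbol\Psi(t)|$ is nondecreasing, and (P) gives $R(t)\le\alpha Kd\log t+O(1)$.

Fix $\eta>0$ with $1/\eta>\alpha Kd$. For large $t$, the integer $n=\lceil t^{1+\eta/2}\rceil$ satisfies $t_n\ge t$, $2Cn\le t^{1+\eta}$ and $n\ge C't$. Then (12) implies

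$$R(t^{1+\eta})\ge R(t)+\log t .$$

Iterating along $T=t^{(1+\eta)^k}$ gives $R(T)\ge R(t)+(\log T-\log t)/\eta$. As $k\to\infty$, this contradicts the upper bound on $R$. So $\mathbf C_\infty\equiv0$, and Proposition 2.2 gives consistency. ∎

### A.7 Proof of Theorem 3.7

We write $\Lambda$ for any factor of the form $C(\log n)^B$. The doubling condition gives

$$\boldsymbol\Psi(bn/\epsilon)\succeq c_\epsilon\boldsymbol\Psi(n),\qquad\boldsymbol\Psi(t_n)\preceq\Lambda\boldsymbol\Psi(n).$$

The first inequality and Proposition 3.3 prove both lower bounds for every design. The second inequality and Proposition 3.5 give $\Phi_n\le\Lambda|\boldsymbol\Psi(n)|^\alpha$.

**Part (i).** Outside a set of volume $\epsilon/2$, all eigenvalues of $\boldsymbol\Psi(n)^{-1}\mathbf C_n(u)$ are at least $c_\epsilon$. By Markov's inequality, their product is at most $C_\epsilon\Lambda$ outside another set of volume $\epsilon/2$. Outside both sets, the largest eigenvalue is therefore at most $C_\epsilon\Lambda$.

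**Part (ii), variance bound.** By (1), some $k\in[n/2,n]$ satisfies

$$\lambda_k\le C\Phi_{\lceil n/2\rceil}/n\le\Lambda|\boldsymbol\Psi(n)|^\alpha/n .$$

Choose $A'$ such that $A'\psi\ge dA\max_j\psi_j$. For $t_0\le t\le n$, define

$$E=\{\operatorname{tr}\mathbf C_k>A'\psi(t)\},\qquad\mu=\operatorname{vol}E,\qquad y=\psi(t)/\psi(n).$$

Since $t\boldsymbol\Psi(t)$ is nondecreasing, $y\le n/t$. Lemma 3.4, applied to the coordinate vectors, gives

$$\int_E|\mathbf C_k|^\alpha\le\Lambda\,\frac tn\,|\boldsymbol\Psi(n)|^\alpha\le\Lambda\,y^{-1}|\boldsymbol\Psi(n)|^\alpha. \tag{13}$$

Suppose $\mu>0$. By Proposition 3.3 with $\epsilon=\mu/2$, and the same monotonicity, $\mathbf C_k\succeq c\mu\boldsymbol\Psi(n)$ on at least half of $E$. On $E$, the largest eigenvalue of $\boldsymbol\Psi(n)^{-1}\mathbf C_k$ is at least $\operatorname{tr}\mathbf C_k/\psi(n)\ge A'y$. Hence $|\mathbf C_k|\ge cy\mu^{d-1}|\boldsymbol\Psi(n)|$ on at least half of $E$. Comparison with (13) yields

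$$\mu^{1+\alpha(d-1)}y^{1+\alpha}\le\Lambda,\qquad\text{that is,}\qquad\mu\le\Lambda y^{-s}.$$

The function $\psi$ is continuous, and $\operatorname{tr}\mathbf C_n\le\operatorname{tr}\mathbf C_k\le C$. We conclude that

$$\operatorname{vol}\{\operatorname{tr}\mathbf C_n>v\}\le\Lambda(\psi(n)/v)^s\qquad\text{for all }v\ge A'\psi(n).$$

Integrate against $sv^{s-1}dv$ over $[0,C]$, using the bound $\operatorname{vol}\mathcal X$ for $v<A'\psi(n)$. Since $\psi(n)\ge c/n$, this costs one more logarithm and gives $\int(\operatorname{tr}\mathbf C_n)^s\le\Lambda\psi(n)^s$.

**Part (ii), posterior bound.** Put $J_n=\int(\operatorname{tr}\mathbf C_n)^{1/2}$. We have $J_n\le\Lambda\psi(n)^{\min(1/2,s)}$. This follows from Jensen's inequality if $s\ge1/2$, and from the boundedness of $\mathbf C_n$ otherwise.

The map $(m,\mathbf C)\mapsto\mathcal N(\bar y;m,\mathbf C+\boldsymbol\Sigma)$ is Lipschitz for $\mathbf C\succeq0$, and the normalizing constant of $p_f$ is positive. Hence

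$$\|p_n-p_f\|_{L^1}\le C\int_{\mathcal X}\big(\|f-m_n\|+\operatorname{tr}\mathbf C_n\big)\le C\int_{\mathcal X}\|f-m_n\|+CJ_n .$$

Given $\mathcal F_n$, the residual $f-m_n$ is a centered GP with covariance $\mathbf C_n$. By Minkowski's inequality, the conditional $L^k$ norm of $\int\|f-m_n\|$ is at most $\sqrt k\,J_n$ for every real $k\ge2$. Markov's inequality with $k=2\log n$ gives

$$\mathbb P\Big(\int_{\mathcal X}\|f-m_n\|>e\sqrt{2\log n}\,J_n\Big)\le n^{-2}.$$

The Borel–Cantelli lemma completes the proof. ∎
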